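# Nonparametric Limits on Detecting Turning Points of Conditional Incremental Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

A conditional incremental effect traces the mean outcome in a subgroup as the odds of treatment are multiplied by a factor $\delta$. This curve need not be monotone, and its turning points reveal heterogeneity that a single contrast would hide. We ask how many turning points a sample of size $n$ can confirm under the most favorable distribution. Although every finite pattern of turning points is possible, few can be confirmed. Over a bounded range of $\delta$ the maximum is $(\log n+2\log\log n)/(2\rho)+O(1)$, where $\rho$ is an explicit ratio of elliptic integrals. Over all $\delta>0$ it is of order $\log n$ under positivity, and it is $\{1+o(1)\}(\log n)^2/(2\pi^2)$ without positivity. The upper bounds apply to every distribution, even if the outcome model is known, and a stratified estimator attains them at suitable distributions. For contrasts with current practice, we find exactly how much reweighting of the population $k$ sign reversals can survive. This gives explicit sample size requirements: on $0.2\le\delta\le5$, no test at level 5% detects four reversals with 80% power from fewer than 130,000 subjects.

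## 1 Introduction

Incremental propensity score interventions multiply each subject's odds of treatment by a factor $\delta$ (Kennedy, 2019; Bonvini et al., 2021). Their effects are identified without positivity, and varying $\delta$ produces a curve of mean outcomes. McClean, Branson and Kennedy (2022) introduced conditional versions of these curves and argued that their shape matters. They observed that the curve is monotone given all covariates. Given only some covariates it can turn, and a turn implies that treatment helps some members of the subgroup and harms others. In their analysis of intensive care unit (ICU) admission, estimated mortality was lowest at $\delta=1$ and rose on either side.

This raises the question of how much shape such an analysis can reveal. A second or third turning point would indicate that the sign of the treatment effect alternates along the propensity score. It would also mean that small policy changes can stall at a local optimum. We therefore ask how many turning points can be confirmed from $n$ observations. We let the distribution be as favorable as possible, so that the answer limits every application.

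Existing theory for incremental effects concerns the values of the curve. It includes uniform confidence bands (Kennedy, 2019), minimax bounds as the intervention becomes extreme (Schindl et al., 2024; Schindl and Wasserman, 2025), and sensitivity analysis (Shen et al., 2026). We know of no result on turning points beyond Remark 1 of McClean et al. (2022).

The closest ideas come from other fields. Donoho (1988) studied lower confidence bounds for the number of modes of a density, and Chaudhuri and Marron (1999) counted significant sign changes of a derivative. Polyanskiy and Wu (2020) bounded the size of nonparametric maximum likelihood estimates of mixtures by $O(\log n)$, by counting zeros of analytic functions. Their argument divides out Blaschke factors, as ours does, and is aimed at the order of growth. Our constants come from rational approximation theory, namely Zolotarev's extremal functions (Akhiezer, 1990; Ng and Tsang, 2015) and their relation to condenser capacity (Gonchar, 1969). Our construction without positivity adapts the products of Newman (1964) and Ganelius (1976).

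### 1.1 Contribution and Structure

We prove three main results.

1. For contrasts with current practice, we find the exact amount of reweighting that $k$ sign reversals can withstand (Theorem 1).
2. For a bounded range of $\delta$, we determine the number of confirmable turning points up to an additive constant (Theorem 2).
3. For the full range $0<\delta<\infty$ without positivity, we show that this number is asymptotic to $(\log n)^2/(2\pi^2)$ (Theorem 3).

Showing that a curve with many turns must have some shallow ones is not enough for these results. A perturbation that removes shallow turns can create others. We instead perturb the distribution at random, by an undetectable amount, and use an energy inequality to bound the expected total number of turns that remain.

Section 2 defines the problem. Section 3 treats bounded ranges of $\delta$, and Section 4 treats the full range. Section 5 evaluates the bounds for the ICU example, and Section 6 discusses limitations. Proofs appear in the appendix.

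### 1.2 Notation

We write $p(x)$ for the propensity score and reserve $\pi$ for the constant. We let $\sigma(s)=1/(1+e^{-s})$ and $x_\pm=\max(\pm x,0)$, and $\mathbb P_n$ denotes a sample average. Total variation distance is $\mathrm{TV}$, Kullback–Leibler divergence is $\mathrm{KL}$, and $\mathrm{kl}(a,b)$ is the divergence between Bernoulli laws with means $a$ and $b$. We write $a\lesssim b$ if $a\le Cb$ for a constant $C$. The *log-length* of an interval $[a,b]\subset(0,\infty)$ is $\log(b/a)$.

## 2 Estimands and the Shape of Conditional Incremental Effects

Fix a subgroup $V=v$ of positive probability, where $V$ is a strict subset of the covariates. We observe $n$ independent subjects from this subgroup and suppress $v$ from the notation. Each observation is $(X,A,Y)\sim P$, where $X\in\mathbb R^d$ holds the remaining covariates, $A\in\{0,1\}$ is the treatment, and $Y\in[0,1]$ is the outcome.

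Let $p(x)=P(A=1\mid X=x)$ and $\mu_a(x)=\mathbb E(Y\mid A=a,X=x)$. Put $\tau=\mu_1-\mu_0$ where $0<p<1$, and $\tau=0$ elsewhere. For $0\le\varepsilon<1/2$, let $\mathcal P_\varepsilon$ contain all laws with $\varepsilon\le p(X)\le1-\varepsilon$. In particular, $\mathcal P_0$ imposes no positivity.

### 2.1 Turning Points and Reversals

Under consistency and exchangeability, the conditional incremental effect (CIE) is identified as
$$
\tau_{cie}(\delta)=\mathbb E\left\{\frac{\delta p\mu_1+(1-p)\mu_0}{\delta p+1-p}\right\}
$$
(McClean et al., 2022, Proposition 1). Define
$$
D_r(\delta)=\mathbb E\left\{\frac{p(1-p)\tau}{(\delta p+1-p)^r}\right\},\qquad r=1,2.
$$
Then $D_2=\tau_{cie}'$ is their conditional incremental derivative effect (CIDE). Their contrast effect (CICE) against current practice is $\tau_{cie}(\delta)-\tau_{cie}(1)=(\delta-1)D_1(\delta)$.

A function has at least $k$ sign changes on an interval $J$ if it takes strictly alternating signs at $k+1$ increasing points of $J$. We call sign changes of $D_2$ *turning points*, and write $N(P;J)$ for their number. We call sign changes of $D_1$ *reversals*, since at a reversal the comparison with current practice switches between favoring more treatment and favoring less. A U-shaped curve with its minimum at $\delta=1$ has one turning point and one reversal.

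**Proposition 1.** *Fix $0<\delta_1<\dots<\delta_k$ and any $k+1$ distinct numbers in $(0,1)$. There is a law whose propensity score takes only these values and whose turning points are exactly $\delta_1,\dots,\delta_k$.*

This follows from Laguerre's rule of signs. It shows that the model allows any finite pattern of turns, even when all propensity scores are close to $1/2$. The limits below are therefore statistical.

### 2.2 Confirming Turning Points

Fix a level $\alpha$ and a power $\beta$ with $0<\alpha<\beta<1$.

**Definition 1.** A possibly randomized statistic $\widehat N$ is a *lower confidence bound* if $Q^n\{\widehat N\le N(Q;J)\}\ge1-\alpha$ for every $Q\in\mathcal P_\varepsilon$. The *number of confirmable turning points*, $K_n(J,\varepsilon)$, is the largest $k$ such that
$$
P^n(\widehat N\ge k)\ge\beta
$$
for some lower confidence bound $\widehat N$ and some $P\in\mathcal P_\varepsilon$.

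Both the procedure and the distribution may be chosen to suit $n$. An upper bound on $K_n$ thus applies at every distribution, whereas a minimax bound concerns only the hardest one.

## 3 Turning Points over a Bounded Range of Interventions

Let $J=[\delta_l,\delta_u]$ with $0<\delta_l<\delta_u<\infty$. The range and the positivity constant enter through the *effective length*
$$
\ell=\log\frac{z(\delta_u)}{z(\delta_l)},\qquad z(\delta)=\frac{(1-\varepsilon)\delta+\varepsilon}{\varepsilon\delta+1-\varepsilon}.
$$
Without positivity, $\ell=\log(\delta_u/\delta_l)$. Let $\mathsf K(r)$ be the complete elliptic integral of the first kind with modulus $r$, and put
$$
\mathsf M(r)=\frac{\pi}{2}\,\frac{\mathsf K(\sqrt{1-r^2})}{\mathsf K(r)},\qquad \rho(\ell)=\mathsf M\{\tanh(\ell/4)\}.
$$
The function $\rho$ decreases continuously from $\infty$ to $0$, and
$$
\frac{\pi^2}{\ell+\log16}<\rho(\ell)<\frac{\pi^2}{\ell}.\tag{1}
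$$

### 3.1 Sensitivity to Reweighting

For $c\in\mathbb R$, define the reweighted law
$$
dP_c\propto\exp\{c\operatorname{sgn}\tau(X)\}\,dP.
$$
This changes the relative shares of subjects with positive and negative effects. It leaves the law of $(A,Y)$ given $X$ unchanged.

**Theorem 1.** *For $k\ge1$, define $\eta_k$ by $\rho(4\eta_k)=k\rho(\ell)$.*

*(a) For every $P\in\mathcal P_\varepsilon$, some $P_c$ with $|c|\le\eta_k$ has fewer than $k$ reversals in $J$.*

*(b) For every $\eta<\eta_k$, there is $P\in\mathcal P_\varepsilon$ such that every $P_c$ with $|c|\le\eta$ has at least $k$ reversals in $J$.*

*(c) Part (a) holds for turning points if $\eta_k$ is replaced by the solution $\eta_k'$ of $\rho(4\eta_k')=k\rho(2\ell)$.*

Parts (a) and (b) identify $\eta_k$ as the exact threshold of selection bias, of this form, that $k$ reversals can survive. It decays geometrically, with $\eta_k\sim4e^{-k\rho(\ell)}$. A small reweighting is hard to detect, which leads to the next result.

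**Corollary 1.** *Suppose a test has level $\alpha$ over the laws in $\mathcal P_\varepsilon$ with fewer than $k$ reversals in $J$. If it has power at least $\beta$ at some $P\in\mathcal P_\varepsilon$, then*
$$
n\ge\frac{2\,\mathrm{kl}(\beta,\alpha)}{\eta_k^2}.
$$
*The same holds for turning points with $\eta_k'$ in place of $\eta_k$.*

The bound for turning points is explicit, but its exponent is not sharp. We obtain the sharp exponent next.

### 3.2 The Number of Confirmable Turning Points

We first describe a lower confidence bound. Put $t=\log\delta$ and $\theta(t)=e^tD_2(e^t)$. Replacing each $Y$ by a Bernoulli$(Y)$ draw preserves $\theta$, so we may take $Y$ to be binary. If $r(x)=(r_{ay}(x))$ is the table of probabilities of $(A,Y)$ given $X=x$, then
$$
\theta(t)=\mathbb E\,\Gamma_t\{r(X)\},\qquad
\Gamma_t(r)=\frac{e^t(r_{00}r_{11}-r_{01}r_{10})}{\{e^t(r_{10}+r_{11})+r_{00}+r_{01}\}^2}.
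$$

**Algorithm 1** (Stratified lower confidence bound). *The inputs are distinct covariate values $x_1,\dots,x_m$, fixed in advance, and a half-width $h_n(t)$.*

1. *Let $\widehat f_j$ be the fraction of subjects with $X=x_j$, and let $\widehat r_j$ be their empirical table. Let $\widehat f_0$ be the fraction with any other covariate value.*
2. *Compute $\widehat\theta(t)=\sum_{j=1}^m\widehat f_j\Gamma_t(\widehat r_j)$, omitting empty strata. Form the band $\widehat\theta(t)\pm\{\widehat f_0+h_n(t)\}$.*
3. *Return the largest $k$ for which the band lies alternately strictly above and strictly below zero at $k+1$ increasing points of $\log J$. Return zero if there is no such $k$.*

**Lemma 1.** *Let $R_n(t)=\{|\widehat\theta(t)-\theta(t)|-\widehat f_0\}_+$. Uniformly over $\mathcal P_0$,*
$$
\mathbb E\sup_{t\in\log J}R_n(t)\le C_J\Big(\frac1{\sqrt n}+\frac mn\Big),\qquad
\mathbb E\sup_{t\in\mathbb R}e^{-|t|/2}R_n(t)\le C\sqrt{\frac mn}.
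$$

We use $m=\lceil\log^2n\rceil+2$ and
$$
h_n(t)=\frac{C}{\sqrt n}\quad\text{for }J=[\delta_l,\delta_u],\qquad h_n(t)=\frac{Ce^{|t|/2}\log n}{\sqrt n}\quad\text{for }J=(0,\infty).\tag{2}
$$
By Markov's inequality, a large enough $C$ gives simultaneous coverage of at least $\max(1-\alpha,\beta)$. Algorithm 1 is then a lower confidence bound over all of $\mathcal P_0$, with unknown nuisance functions.

**Theorem 2.** *For $J=[\delta_l,\delta_u]$ and $0\le\varepsilon<1/2$,*
$$
K_n(J,\varepsilon)=\frac{\log n+2\log\log n}{2\rho(\ell)}+O(1).
$$
*The remainder depends only on $J,\varepsilon,\alpha,\beta$. Algorithm 1 attains this count at a suitable sequence of laws.*

Equivalently, the smallest sample size at which any distribution allows $k$ turning points to be confirmed is within constant factors of $e^{2k\rho(\ell)}/k^2$. Under positivity the full range of interventions has finite effective length, so the count remains logarithmic.

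**Corollary 2.** *If $\varepsilon>0$ and $\ell_\varepsilon=2\log\{(1-\varepsilon)/\varepsilon\}$, then $K_n\{(0,\infty),\varepsilon\}\sim\log n/\{2\rho(\ell_\varepsilon)\}$.*

## 4 Turning Points over All Interventions without Positivity

Without positivity, subjects with extreme propensity scores can produce turns at extreme values of $\delta$. The effective length is then infinite, and only the sample size limits the range that can be examined.

**Theorem 3.** *For any $0<\alpha<\beta<1$,*
$$
K_n\{(0,\infty),0\}=\{1+o(1)\}\frac{(\log n)^2}{2\pi^2}.
$$
*Algorithm 1 attains this count at a suitable sequence of laws.*

The leading term involves no parameter of the model or of the test. Informally, the curve near $t=\log\delta$ is governed by subjects who receive the rarer treatment with probability about $e^{-|t|}$. The local sample size is therefore $ne^{-|t|}$. Theorem 2 and (1) then suggest a density of $\log(ne^{-|t|})/(2\pi^2)$ confirmable turns per unit of $t$. Integrating over $|t|\le\log n$ gives the constant in Theorem 3.

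**Remark 1.** The perturbations behind our upper bounds never alter the law of $Y$ given $(A,X)$. The bounds therefore persist if that law is known. In Section 3 they also persist if the propensity score is known. Better nuisance estimation cannot overcome them.

## 5 Sample Size Requirements in the ICU Example

McClean et al. (2022) examined $J=[0.2,5]$ in a study of 13,011 patients. Without positivity, $\ell=\log25$ and $\rho(\ell)\approx1.653$. By Theorem 2, the required sample size grows in the long run by a factor $e^{2\rho(\ell)}\approx27$ per turning point.

The table evaluates Corollary 1 at $\alpha=0.05$ and $\beta=0.8$, with sample sizes rounded down.

| $k$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| $\eta_k$ | 0.147 | 0.0281 | 0.00538 | 0.00103 | 0.000197 |
| Necessary $n$, $k$ reversals | 170 | 4,800 | 130,000 | $3.5\times10^6$ | $9.7\times10^7$ |
| Necessary $n$, $k$ turning points | 16 | 140 | 1,200 | 10,000 | 91,000 |

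A single turn, as reported in that analysis, does not conflict with these limits. However, even the pooled sample could not confirm four reversals or six turning points at this level and power, whatever the true distribution. Sample size aside, some reweighting with weights within 3% of one always leaves at most two reversals.

## 6 Discussion

We determined how many turning points of a conditional incremental effect can be confirmed from data. The number is of order $\log n$ on a bounded range or under positivity, and of order $\log^2n$ on the full range without positivity. In each case we found the sharp constant. Many apparently significant turns in a small subgroup should prompt a check of the confidence band.

The results have three limitations. They describe the best case, and a particular distribution may permit far less. Algorithm 1 is informative only when most subjects fall in the prespecified strata, so its role is to establish sharpness. Finally, we treated subgroups of positive probability and one treatment time. Continuous $V$ and time-varying treatments remain open, as does the second-order term in Theorem 3.

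## References

Akhiezer, N. I. (1990). *Elements of the Theory of Elliptic Functions*. American Mathematical Society.

Anderson, G. D., Vamanamurthy, M. K. and Vuorinen, M. (1997). *Conformal Invariants, Inequalities, and Quasiconformal Maps*. Wiley.

Bonvini, M., McClean, A., Branson, Z. and Kennedy, E. H. (2021). Incremental causal effects: an introduction and review. arXiv:2110.10532.

Borwein, P., Erdélyi, T. and Zhang, J. (1994). Chebyshev polynomials and Markov–Bernstein type inequalities for rational spaces. *J. London Math. Soc.* 50.

Chaudhuri, P. and Marron, J. S. (1999). SiZer for exploration of structures in curves. *J. Amer. Statist. Assoc.* 94.

Donoho, D. L. (1988). One-sided inference about functionals of a density. *Ann. Statist.* 16.

Ganelius, T. (1976). Rational approximation in the complex plane and on the line. *Ann. Acad. Sci. Fenn. Ser. A I Math.* 2.

Gonchar, A. A. (1969). Zolotarev problems connected with rational functions. *Math. USSR Sb.* 7.

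Kennedy, E. H. (2019). Nonparametric causal effects based on incremental propensity score interventions. *J. Amer. Statist. Assoc.* 114.

McClean, A., Branson, Z. and Kennedy, E. H. (2022). Nonparametric estimation of conditional incremental effects. arXiv:2212.03578.

Newman, D. J. (1964). Rational approximation to $|x|$. *Michigan Math. J.* 11.

Ng, T. W. and Tsang, C. Y. (2015). Chebyshev–Blaschke products: solutions to certain approximation problems and differential equations. *J. Comput. Appl. Math.* 277.

Pólya, G. and Szegő, G. (1976). *Problems and Theorems in Analysis II*. Springer.

Polyanskiy, Y. and Wu, Y. (2020). Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244.

Saff, E. B. and Totik, V. (1997). *Logarithmic Potentials with External Fields*. Springer.

Schilling, R. L., Song, R. and Vondraček, Z. (2012). *Bernstein Functions*, 2nd ed. De Gruyter.

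Schindl, K., Shen, S. and Kennedy, E. H. (2024). Incremental effects for continuous exposures. arXiv:2409.11967.

Schindl, K. and Wasserman, L. (2025). Causal geodesy: counterfactual estimation along the path between correlation and causation. arXiv:2508.08499.

Shen, S., Bacak, V. and Kennedy, E. H. (2026). Sensitivity analysis for incremental effects, with application to a study of victimization & offending. arXiv:2601.17779.

## A Classical Results Used in the Proofs

Let $\Omega=\mathbb C\setminus(-\infty,0]$. For $z,z'>0$, its Green function is
$$
g(z,z')=\log\left|\frac{\sqrt z+\sqrt{z'}}{\sqrt z-\sqrt{z'}}\right|.
$$

**(F1) The modulus** (Anderson et al., 1997, Chapter 5). For $0<r<1$,
$$
\log\frac1r<\mathsf M(r)<\log\frac4r,\qquad \mathsf M(r)\,\mathsf M\Big(\frac{1-r}{1+r}\Big)=\frac{\pi^2}2,\qquad \mathsf M(r)=2\,\mathsf M\Big(\frac{2\sqrt r}{1+r}\Big).
$$
Also, $\mathsf M(r)-\log(4/r)\to0$ as $r\to0$. The first two relations give (1). The third gives $\mathsf M\{\tanh^2(\ell/8)\}=2\rho(\ell)$.

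**(F2) Green energy** (Saff and Totik, 1997, Chapter II). Among probability measures $\lambda$ on a compact interval of log-length $\ell$, the minimum of $\iint g\,d\lambda\,d\lambda$ is attained and equals $\rho(\ell)$. Indeed, the minimum energy is the conformal modulus of $\Omega$ minus the interval. That domain is conformally equivalent to the unit disc minus $[0,\tanh(\ell/4)]$.

**(F3) Lindelöf's principle.** Let $\Phi:\Omega\to\Omega$ be holomorphic, nonconstant and positive on $(0,\infty)$. If distinct $z_1,\dots,z_k>0$ satisfy $\Phi(z_j)=y$, then
$$
\sum_jg(z,z_j)\le g\{\Phi(z),y\}\qquad(z>0).
$$
This follows by passing to the unit disc and dividing out Blaschke factors.

**(F4) Chebyshev–Blaschke products** (Akhiezer, 1990; Ng and Tsang, 2015). Let $0<\kappa<1$ and $\mathsf M(\kappa_k)=k\mathsf M(\kappa)$. There is a real Blaschke product $B_k$ of degree $k$ satisfying
$$
B_k\big[\sqrt\kappa\,\operatorname{cd}\{s\mathsf K(\kappa),\kappa\}\big]=\sqrt{\kappa_k}\,\operatorname{cd}\{ks\mathsf K(\kappa_k),\kappa_k\},
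$$
where $\operatorname{cd}$ is the Jacobi elliptic function.

Take $\kappa=\tanh^2(\ell/8)$. By (F1), $\sqrt{\kappa_k}=\tanh(\eta_k/2)>e^{-k\rho(\ell)}$. The function $\Psi_k(t)=B_k\{\tanh(t/4)\}$ is holomorphic near the closed strip $|\operatorname{Im}t|\le\pi$ and maps its interior into the unit disc. Setting $s=2j/k$ for $j=0,\dots,k$ shows that $\Psi_k$ takes the values $\pm\tanh(\eta_k/2)$ alternately at $k+1$ points of $[-\ell/2,\ell/2]$. Since $\operatorname{cd}$ is Lipschitz on $\mathbb R$, consecutive points are at most $C_\ell/k$ apart.

**(F5) Stieltjes functions** (Schilling et al., 2012, Chapters 2 and 7). Suppose $f$ is holomorphic on $\Omega$, nonnegative on $(0,\infty)$, and has $\operatorname{Im}f\le0$ in the upper half-plane. Then
$$
f(z)=\int_{[0,1]}(zu+1-u)^{-1}d\nu(u)
$$
for a finite positive measure $\nu$.

## B Proof for the Result in Section 2

**Proof of Proposition 1.** Call the given numbers $p_0,\dots,p_k$, and put $r_j=(1-p_j)/p_j$. Choose a nonzero vector $(c_0,\dots,c_k)$ such that
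$$
F(\delta)=\sum_j\frac{c_j}{(\delta+r_j)^2}=\int_0^\infty e^{-\delta y}\,y\sum_jc_je^{-r_jy}\,dy
$$
vanishes at $\delta_1,\dots,\delta_k$.

The exponential sum has at most $k$ real zeros. By Laguerre's rule, a Laplace transform has no more real zeros, counted with multiplicity, than its integrand has sign changes (Pólya and Szegő, 1976, Part V). The prescribed zeros are therefore simple, and there are no other positive zeros.

Let $X$ be uniform on $k+1$ points. At the $j$th point, let the propensity score be $p_j$ and let $\tau=bc_j/r_j$, where $b>0$ is small. Then $D_2=bF/(k+1)$. ∎

## C Proofs for Results in Section 3

Write $p=\varepsilon+(1-2\varepsilon)u$ with $u\in[0,1]$. With $z=z(\delta)$,
$$
\delta p+1-p=(\varepsilon\delta+1-\varepsilon)(zu+1-u).\tag{3}
$$
Under $P_c$, the function $D_r(\delta)$ is therefore a positive multiple of $e^cf_{r,+}(z)-e^{-c}f_{r,-}(z)$, where
$$
f_{r,\pm}(z)=\mathbb E_P\big\{p(1-p)\tau_\pm\,(zu+1-u)^{-r}\big\}.
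$$
The interval $I=z(J)$ has log-length $\ell$. Let $t_*$ be the midpoint of $\log I$. By Hoeffding's lemma,
$$
\mathrm{KL}(P,P_c)=\log\mathbb E e^{c\operatorname{sgn}\tau}-c\,\mathbb E\operatorname{sgn}\tau\le c^2/2.\tag{4}
$$

### C.1 Proofs of Theorem 1 and Corollary 1

**Part (a).** If either $f_{1,+}$ or $f_{1,-}$ vanishes identically, there are no reversals. Otherwise put $\Phi=f_{1,+}/f_{1,-}$.

For $0\le\arg z<\pi$, every $(zu+1-u)^{-1}$ has argument in $[-\arg z,0]$. This sector has angle less than $\pi$, so $f_{1,\pm}(z)$ are nonzero and lie in it. By conjugate symmetry, $\Phi$ maps $\Omega$ into $\Omega$.

Suppose every $P_c$ with $|c|\le\eta$ has at least $k$ reversals. Then $\Phi$ is nonconstant, and each $y\in[e^{-2\eta},e^{2\eta}]$ has at least $k$ preimages in $I$. Call the smallest $k$ of them $z_1(y),\dots,z_k(y)$.

Let $\omega$ minimize the Green energy on $[e^{-2\eta},e^{2\eta}]$. Let $\lambda$ be the law of $z_j(y)$ when $y\sim\omega$ and $j$ is independently uniform on $\{1,\dots,k\}$. The image of $\lambda$ under $\Phi$ is $\omega$. Hence (F2) and (F3) give
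$$
\rho(\ell)\le\iint g\,d\lambda\,d\lambda\le\frac1k\iint g\{\Phi(z),y\}\,d\lambda(z)\,d\omega(y)=\frac{\rho(4\eta)}k.
$$
Thus $\eta\le\eta_k$. The set of $c$ for which $P_c$ has at least $k$ reversals is open, so it cannot contain $[-\eta_k,\eta_k]$.

**Part (b).** Put $\Phi(z)=\exp[4\operatorname{artanh}\Psi_k(\log z-t_*)]$. By (F4), $|\operatorname{Im}\log\Phi|<\pi$ on $\Omega$, and $\log\Phi$ equals $\pm2\eta_k$ alternately at $k+1$ points of $I$. We use the classical exponential representation to write $\Phi$ as a ratio of Stieltjes functions.

In the upper half-plane, $\operatorname{Im}\log\Phi$ is the Poisson integral of a function $\xi$ with $|\xi|\le\pi$ that vanishes on $(0,\infty)$. Define
$$
H_\pm(z)=\frac1\pi\int_{-\infty}^0\Big(\frac1{x-z}-\frac x{1+x^2}\Big)\xi_\pm(x)\,dx.
$$
These functions are real on $(0,\infty)$, and $0\le\operatorname{Im}H_\pm\le\pi$ in the upper half-plane. Moreover, $\log\Phi-H_++H_-$ is a real constant. So $\Phi=Ce^{-H_-}/e^{-H_+}$, and (F5) represents the numerator and denominator by nonzero measures $\nu_+$ and $\nu_-$.

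Push both measures forward by clipping $u$ to $[b,1-b]$. As $b\to0$, their transforms converge uniformly on $I$. For small $b$, the logarithm of their ratio therefore still alternates in sign at the $k+1$ points, with magnitude greater than $2\eta$.

Let $X$ encode a pair $(u,\pm)$, with law proportional to $\nu_\pm(du)$. Set $p=\varepsilon+(1-2\varepsilon)u$ and $\tau=\pm b'/\{p(1-p)\}$, where $b'>0$ is small. Let $Y$ be binary with $\mu_a=\tfrac12+(a-\tfrac12)\tau$. This law has the required property.

**Part (c).** Use $\Phi=f_{2,+}/f_{2,-}$. For $0\le\arg z<\pi/2$, the squared kernels have argument in $[-2\arg z,0]$. Hence $w\mapsto\Phi(\sqrt w)$ maps $\Omega$ into $\Omega$. In the variable $w=z^2$, the interval has log-length $2\ell$, and the proof of (a) applies. ∎

**Proof of Corollary 1.** Take $P_c$ from part (a) or (c). The test rejects with probability at most $\alpha$ under $P_c$, and at least $\beta$ under $P$. The data processing inequality and (4) give $\mathrm{kl}(\beta,\alpha)\le nc^2/2$. ∎

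### C.2 Proof of Lemma 1

Write $r_j=r(x_j)$. Since $|\Gamma_t|\le1$,
$$
R_n(t)\le\big|(\mathbb P_n-P)\Gamma_t\{r(X)\}\big|+\Big|\sum_{j=1}^m\widehat f_j\{\Gamma_t(\widehat r_j)-\Gamma_t(r_j)\}\Big|.\tag{5}
$$

Consider any process $Z(t)=(\mathbb P_n-P)\phi_t$ with $\phi_t$ and $\partial_t\phi_t$ uniformly bounded. Both $\mathbb E|Z(t)|$ and $\mathbb E|Z'(t)|$ are $O(n^{-1/2})$. Integrating $Z'$ shows that $\mathbb E\sup|Z|=O(n^{-1/2})$ on a bounded interval. On $\mathbb R$, the same bound holds for the weighted supremum, because
$$
\sup_te^{-|t|/2}|Z(t)|\le|Z(0)|+\int e^{-|t|/2}|Z'(t)|\,dt.
$$
This handles the first term of (5), since $\Gamma_t\{r(X)\}=\tau\,\sigma'(t+\operatorname{logit}p)$.

For the second term, condition on the stratum sizes and bound squared Hellinger distance by the chi-squared divergence. This gives
$$
\mathbb E\big(\widehat f_j\|\widehat r_j-r_j\|^2\big)\le\frac1n,\qquad
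\mathbb E\big(\widehat f_j\|\sqrt{\widehat r_j}-\sqrt{r_j}\|^2\big)\le\frac3n.\tag{6}
$$

For $t\in\log J$, the function $\Gamma_t(r)$ is smooth on the closed simplex, with bounded derivatives. Expand it around $r_j$. The linear terms sum to a centered empirical process of the kind just considered. By (6), the supremum of the remainder has expectation $O(m/n)$. This proves the first claim.

For general $t$, note that $\Gamma_t(r)$ is the covariance of $(A,Y)$ under the law $r^t_{ay}\propto e^{ta}r_{ay}$. We have $\sqrt{r^t}=D\sqrt r/\|D\sqrt r\|$, where $D$ is diagonal with entries $1$ and $e^{t/2}$. Therefore
$$
|\Gamma_t(\widehat r)-\Gamma_t(r)|\lesssim\big\|\sqrt{\widehat r^{\,t}}-\sqrt{r^t}\big\|\le2e^{|t|/2}\big\|\sqrt{\widehat r}-\sqrt r\big\|.
$$
Cauchy–Schwarz and (6) prove the second claim. ∎

### C.3 Counting Zeros after a Random Perturbation

For a finite signed measure $\nu$ on $[0,1]$, define
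$$
f_\nu(z)=\int\frac{d\nu(u)}{(zu+1-u)^2},\qquad w_\nu(z)=\int\frac{zu(1-u)}{(zu+1-u)^4}\,d|\nu|(u).
$$
Note that $w_\nu\le f_{|\nu|}/4$ on $(0,\infty)$. In the next two lemmas, $I$ is any compact interval of log-length $\ell$.

**Lemma 2.** *If $f_\nu$ vanishes at distinct $z_1,\dots,z_k\in I$, with $k\ge3$, then for all $z\in I$,*
$$
|f_\nu(z)|\le C_\ell\,k\,w_\nu(z)\exp\Big\{-\sum_{j=1}^kg(z,z_j)\Big\}.
$$

*Proof.* Fix $z\notin\{z_1,\dots,z_k\}$ and put
$$
x=1-\frac{2zu}{zu+1-u},\qquad a_j=\frac{\sqrt{z_j}-\sqrt z}{\sqrt{z_j}+\sqrt z},\qquad d_j(x)=1+a_j^2-2a_jx.
$$
The $a_j$ are distinct and nonzero, and $|a_j|=e^{-g(z,z_j)}\le\tanh(\ell/4)$. Direct calculation gives
$$
z_ju+1-u=\frac{(zu+1-u)\,d_j(x)}{(1-a_j)^2},\qquad 1-x^2=\frac{4zu(1-u)}{(zu+1-u)^2}.\tag{7}
$$

We use a rational Chebyshev function of the second kind, as in Borwein et al. (1994). With $x=(\zeta+\zeta^{-1})/2$, let
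$$
B(\zeta)=\prod_{j=3}^k\frac{\zeta-a_j}{1-a_j\zeta},\qquad U(x)=\frac{B(\zeta)-B(1/\zeta)}{\zeta-1/\zeta},\qquad T(x)=\frac{(1-x^2)^2\,U(x)}{d_1(x)\,d_2(x)}.
$$
The expression for $U$ is invariant under $\zeta\mapsto1/\zeta$, so it is rational in $x$. Its only poles are simple, at the zeros of $d_3,\dots,d_k$. At infinity, $U(x)\sim\{B(0)^{-1}-B(0)\}/(2x)$. Expanding $T$ in partial fractions and differentiating gives
$$
T'(x)=c_0+\sum_{j=1}^k\frac{c_j}{d_j(x)^2},\qquad |c_0|=\frac{1-B(0)^2}{8\prod_{j=1}^k|a_j|}.\tag{8}
$$

For $x=\cos\phi$, write $B(e^{i\phi})=e^{i\vartheta(\phi)}$, so that $(1-x^2)^2U(x)=\sin^3\phi\,\sin\vartheta$. We have
$$
\vartheta'=\sum_{j\ge3}\frac{1-a_j^2}{d_j(x)}\le C_\ell k.
$$
Since $\sin\vartheta$ vanishes at $\phi=0$ and $\phi=\pi$, it follows that $|\sin\vartheta|\le C_\ell k\sin\phi$ on $[0,\pi]$. Thus
$$
\Big|\frac d{dx}(\sin^3\phi\,\sin\vartheta)\Big|=\big|3\sin\phi\cos\phi\sin\vartheta+\vartheta'\sin^2\phi\cos\vartheta\big|\le C_\ell k(1-x^2).
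$$
On $[-1,1]$, the function $1/(d_1d_2)$ and its derivative are bounded by $C_\ell$. Hence $|T'(x)|\le C_\ell k(1-x^2)$ there.

Now integrate (8) against $(zu+1-u)^{-2}d\nu(u)$. By (7), the term with index $j\ge1$ is a multiple of $f_\nu(z_j)=0$. Therefore $|c_0f_\nu(z)|\le C_\ell k\,w_\nu(z)$. The claim follows because $|B(0)|\le\tanh(\ell/4)$. ∎

**Lemma 3.** *Let $\nu$ be random, let $E\subset I$ be a fixed Borel set, and let $w>0$ be a fixed function with $w_\nu\le w$ on $E$. Suppose that, for every $z\in E$, the variable $f_\nu(z)/w(z)$ has a density bounded by $e^\Lambda$, where $\Lambda\ge0$. Then the number $Z_E$ of distinct zeros of $f_\nu$ in $E$ satisfies*
$$
\mathbb EZ_E\le\frac{\Lambda+\log(1+\Lambda)}{\rho(\ell)}+C_\ell.
$$

*Proof.* We may assume that $E$ is nonempty. Then $f_\nu\not\equiv0$ almost surely, so $Z_E$ is finite by analyticity. The density bound gives
$$
\mathbb E\Big\{\log\frac{w(z)}{|f_\nu(z)|}\Big\}_+\le\int_0^\infty\min(1,2e^{\Lambda-y})\,dy\le\Lambda+2.
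$$

For an integer $M$, define a finite measure on $E$ by
$$
\lambda(F)=\mathbb E\big[\mathbf 1\{3\le Z_E\le M\}\cdot\#\{z\in F:f_\nu(z)=0\}\big],
$$
and let $s$ be its total mass. Take logarithms in Lemma 2, then take expectations and apply Jensen's inequality. For every $z\in E$, this gives
$$
\int g(z,z')\,d\lambda(z')\le\Lambda+\log(1+s)+C_\ell.
$$
Integrating over $z\sim\lambda$ and applying (F2) yields
$$
\rho(\ell)s^2\le s\{\Lambda+\log(1+s)+C_\ell\}.
$$
It follows first that $s\le C_\ell(1+\Lambda)$. Substituting this into the logarithm gives $\rho(\ell)s\le\Lambda+\log(1+\Lambda)+C_\ell$. Let $M\to\infty$, and add $2$ to account for the event $Z_E\le2$. ∎

**Lemma 4.** *Suppose $P(\tau\ne0)>0$, and $\varepsilon\le p\le1-\varepsilon$ wherever $\tau\ne0$. Let $J\subset(0,\infty)$ be any interval such that $z(J)$ lies in a compact interval of log-length $\ell$. If $c$ is uniform on $[-\eta,\eta]$ with $\eta\le1/e$, then the expected number of zeros in $J$ of $D_2$ under $P_c$ is at most*
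$$
\frac{\log(1/\eta)+\log\log(1/\eta)}{\rho(\ell)}+C_\ell.
$$

*Proof.* Let $\nu$ be the image of $e^{c\operatorname{sgn}\tau}p(1-p)\tau\,dP$ under $u$, so that $f_\nu=e^cf_{2,+}-e^{-c}f_{2,-}$. Take $w=f_{2,+}+f_{2,-}$. Then $w_\nu\le ew/4\le w$ and $\partial_cf_\nu\ge w/e$. So $f_\nu/w$ has density at most $e/(2\eta)$, and Lemma 3 applies. ∎

### C.4 Constructing Laws with a Prescribed Derivative

**Lemma 5.** *Let $G\not\equiv0$ be holomorphic near the strip $|\operatorname{Im}t|\le\pi$, real on $\mathbb R$, and exponentially decaying in the strip. Put $h(x)=\operatorname{Im}G(x+i\pi)$. For any $\delta_0,\dots,\delta_k>0$, there is $P\in\mathcal P_\varepsilon$, with $X$ supported on $k+2$ prescribed points, such that*
$$
D_2(\delta_j)=\frac{\pi\,G'\{\log z(\delta_j)\}}{2\|h\|_1\,z(\delta_j)\,(\varepsilon\delta_j+1-\varepsilon)^2},\qquad j=0,\dots,k.
$$

*Proof.* For real $t$, integrate $G(\zeta)/(1-e^{\zeta-t})$ around the strip. The only pole is at $\zeta=t$, with residue $-G(t)$. This gives
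$$
G(t)=\frac1\pi\int h(x)\,\sigma(t-x)\,dx.
$$

Draw $x$ with density $|h|/\|h\|_1$, and set
$$
u=\sigma(-x),\qquad p=\varepsilon+(1-2\varepsilon)u,\qquad \tau=\frac{u(1-u)}{2p(1-p)}\operatorname{sgn}h(x).
$$
Since $p(1-p)\ge u(1-u)$, we have $|\tau|\le1/2$. Take $Y$ binary with $\mu_a=\tfrac12+(a-\tfrac12)\tau$.

For $z=e^t$, we have $\sigma'(t-x)=zu(1-u)/(zu+1-u)^2$. Together with (3), this gives the stated formula at every $\delta$.

Finally, $(D_2(\delta_0),\dots,D_2(\delta_k))$ is the mean of a bounded function of $x$ with values in $\mathbb R^{k+1}$. By Carathéodory's theorem, some law on at most $k+2$ values of $x$ gives the same mean. Relabel these values as the prescribed points. ∎

### C.5 Proofs of Theorem 2 and Corollary 2

Definition 1 has the following consequence, which we use for all upper bounds on $K_n$:

> $(\ast)$ If every $P\in\mathcal P_\varepsilon$ admits $Q\in\mathcal P_\varepsilon$ with $N(Q;J)\le b$ and $\mathrm{TV}(P^n,Q^n)<\beta-\alpha$, then $K_n(J,\varepsilon)\le b$.

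Indeed, $Q^n(\widehat N>b)\le\alpha$, so $P^n(\widehat N>b)<\beta$.

**Upper bound.** If $\tau=0$ almost surely, take $Q=P$. Otherwise let $\eta=(\beta-\alpha)/\sqrt n$. By (4) and Pinsker's inequality, $\mathrm{TV}(P^n,P_c^n)\le(\beta-\alpha)/2$ whenever $|c|\le\eta$. For large $n$, Lemma 4 shows that some such $c$ satisfies
$$
N(P_c;J)\le\frac{\tfrac12\log n+\log\log n}{\rho(\ell)}+O(1).
$$
Now apply $(\ast)$.

**Lower bound.** Take
$$
G(t)=\operatorname{sech}\{(t-t_*)/4\}\,\Psi_{k+1}(t-t_*).
$$
In Lemma 5, $\|h\|_1$ is then bounded uniformly in $k$. By (F4), $G$ alternates in sign at $k+2$ points of $\log I$. Its magnitude at these points is $\gtrsim e^{-k\rho(\ell)}$, and the gaps between them are $\lesssim1/k$. By the mean value theorem, $G'$ alternates in sign at $k+1$ points, with magnitude $\gtrsim ke^{-k\rho(\ell)}$.

Lemma 5 now gives a law on $x_1,\dots,x_{k+2}$ for which $\theta$ alternates at $k+1$ points of $\log J$, with magnitude $\gtrsim ke^{-k\rho(\ell)}$. Choose
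$$
k=\left\lfloor\frac{\log n+2\log\log n}{2\rho(\ell)}-C'\right\rfloor.
$$
For a large constant $C'$ and all large $n$, this magnitude exceeds $2h_n$, and $k+2\le m$. Also $\widehat f_0=0$ almost surely. Algorithm 1 therefore returns at least $k$ whenever its band covers $\theta$, which happens with probability at least $\beta$. ∎

**Proof of Corollary 2.** The closure of $z\{(0,\infty)\}$ has log-length $\ell_\varepsilon$, so the upper bound above applies unchanged. For the lower bound, $K_n\{(0,\infty),\varepsilon\}\ge K_n(J,\varepsilon)$ for every compact $J$. Apply Theorem 2, let $J$ increase to $(0,\infty)$, and use the continuity of $\rho$. ∎

## D Proof for the Result in Section 4

### D.1 Upper Bound in Theorem 3

Fix $a>0$ with $3\sqrt a<\beta-\alpha$. Let $L=\lceil\log(n/a)\rceil$ and $S=\operatorname{logit}p(X)$. Given $P\in\mathcal P_0$, we construct a random law $Q$ in three steps, keeping the law of $Y$ given $(A,X)$ fixed.

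1. *Truncate.* Set the propensity score to $0$ where $S<-L$ and to $1$ where $S\ge L$. This changes the law of one observation by at most $e^{-L}\le a/n$ in total variation. From now on $\tau=0$ for these subjects, by our convention.
2. *Shift.* Divide the subjects with $\tau\ne0$ into $4L$ cells $\{j\le S<j+1,\ \pm\tau>0\}$, where $-L\le j<L$. On a cell $\mathcal C$ with index $j$, replace $S$ by $\widetilde S=S+\Delta_jU_{\mathcal C}$. Here $\Delta_j=e^{(|j|-L)/2}\le1$, and the $U_{\mathcal C}$ are independent and uniform on $[-1,1]$.
3. *Reweight.* Multiply the law by $e^{c\operatorname{sgn}\tau}$ and normalize, where $c$ is independently uniform on $[-\sqrt{a/n},\sqrt{a/n}]$.

The Bernoulli Fisher information on the logit scale is $\sigma'(s)\le e^{-|s|}$. So step 2 costs at most $\tfrac12\Delta_j^2e^{2-|j|}\le4a/n$ in divergence per observation. By (4) and Pinsker's inequality, every realization of $Q$ satisfies
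$$
\mathrm{TV}(P^n,Q^n)\le a+\sqrt{2a}+\sqrt a/2<\beta-\alpha.
$$

If $\tau=0$ almost surely after truncation, then $Q$ has no turning points. Otherwise, $\theta(t)$ under $Q$ is a positive multiple of
$$
\Theta(t)=\mathbb E_P\big\{e^{c\operatorname{sgn}\tau}\,\tau\,\sigma'(t+\widetilde S)\big\},
$$
where $\mathbb E_P$ integrates over $X$ only. We have $\Theta(t)=e^tf_\nu(e^t)$, where $\nu$ is the image of $e^{c\operatorname{sgn}\tau}\tau\,\sigma'(\widetilde S)\,dP$ under $\sigma(\widetilde S)$. The inequality
$$
\sigma'(s+s')\le e^{|s'|}\sigma'(s)\tag{9}
$$
gives the nonrandom bound
$$
e^tw_\nu(e^t)\le W(t):=e^3\,\mathbb E_P\{|\tau|\,\sigma'(t+S)^2\}.
$$

Fix $\ell>0$ and cover $[-L-1,L+1]$ by $2L/\ell+O_\ell(1)$ consecutive blocks of length $\ell$. We bound the expected number of zeros of $\Theta$ in three kinds of region.

**The main part of a block.** Consider a block with midpoint $t_0$. Let $\mathcal C$, with index $j$, be the cell that contributes most to $W(t_0)$. By (9), for all $t$ in the block,
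$$
\mathbb E_P\{\mathbf 1_{\mathcal C}|\tau|\,\sigma'(t+S)^2\}\ge\frac{W(t)}{C_\ell L}.
$$

Suppose $|t+j|\ge3$. On $\mathcal C$, the quantity $t+\widetilde S$ then has a fixed sign and magnitude at least $1$, whatever the value of $U_{\mathcal C}$. The sign of $\tau$ is also fixed on $\mathcal C$. Since $\sigma''(s)=-\sigma'(s)\tanh(s/2)$, the function $\Theta(t)$ is monotone in $U_{\mathcal C}$, and
$$
\Big|\frac{\partial\Theta(t)}{\partial U_{\mathcal C}}\Big|\gtrsim\Delta_j\,\mathbb E_P\{\mathbf 1_{\mathcal C}|\tau|\,\sigma'(t+S)\}.
$$
On $\mathcal C$ we also have
$$
\Delta_j\ge e^{(|t|-L)/2}e^{-|t+j|}\ge e^{-1}e^{(|t|-L)/2}\sigma'(t+S).
$$
Combining the last three displays, the derivative has magnitude at least $e^{(|t|-L)/2}W(t)/(C_\ell L)$.

Conditionally on the other random variables, and hence unconditionally, $\Theta(t)/W(t)$ therefore has density at most $C_\ell Le^{(L-|t_0|)/2}$. By Lemma 3, the expected number of zeros in this part of the block is at most
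$$
\frac{(L-|t_0|)_+}{2\rho(\ell)}+C_\ell\log L.
$$
Summing over blocks gives $L^2/\{2\ell\rho(\ell)\}+O_\ell(L\log L)$.

**The rest of a block.** The set $|t+j|<3$ is an interval of length $6$. Condition on the shifts and apply Lemma 4 with $\varepsilon=0$. The expected number of zeros in this interval is at most $CL$, for an absolute constant $C$. The total over blocks is at most $2CL^2/\ell+O_\ell(L)$.

**The tails.** Wherever $\tau\ne0$, we have $|\widetilde S|\le L+1$. We can therefore apply Lemma 4, conditionally on the shifts, with $\varepsilon=\sigma(-L-1)$. Writing $R=e^{L+1}$, we have $z(\delta)=(R\delta+1)/(\delta+R)$. This maps $[R,\infty)$ into $[R/2,R]$ and $(0,1/R]$ into $[1/R,2/R]$. Both intervals have log-length $\log2$, so the tails contribute $O(L)$.

Adding the three bounds, some realization of $Q$ satisfies
$$
N\{Q;(0,\infty)\}\le L^2\Big\{\frac1{2\ell\rho(\ell)}+\frac{2C}\ell\Big\}+O_\ell(L\log L),
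$$
uniformly in $P$. Apply $(\ast)$, let $n\to\infty$, and then let $\ell\to\infty$. Since $\ell\rho(\ell)\to\pi^2$ by (1), we obtain
$$
\limsup_{n\to\infty}\frac{K_n\{(0,\infty),0\}}{\log^2n}\le\frac1{2\pi^2}.
$$

### D.2 Lower Bound in Theorem 3

For large $n$, put
$$
b=\log n-10\log\log n,\qquad \lambda(t)=\frac{(b-|t|)_+}{2\pi^2},\qquad M=\Big\lfloor\frac{b^2}{2\pi^2}\Big\rfloor.
$$
Let $H(t)=\int_{-b}^t\lambda$ on $[-b,b]$. Define the interlacing points $y_j=H^{-1}(j)$ for $0\le j\le M$ and $s_i=H^{-1}(i-\tfrac12)$ for $1\le i\le M$. Take
$$
G(t)=\operatorname{sech}\Big(\frac t{4b}\Big)\prod_{i=1}^M\tanh\Big(\frac{t-s_i}4\Big).
$$
The product is bounded by one in the strip, so Lemma 5 applies with $\|h\|_1\lesssim b$. The signs of $G(y_0),\dots,G(y_M)$ alternate.

To bound $|G(y_j)|$ from below, let $\gamma(x)=\log\coth(|x|/4)$. This function decreases in $|x|$, and it satisfies $\int\gamma=\pi^2$ and $\int|x|\gamma(x)\,dx<\infty$.

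The zeros adjacent to $y_j$, of which there are at most two, lie at distance at least $\pi^2/b$ from it. They contribute at most $2\log b+C$ to $\sum_i\gamma(s_i-y_j)$. For any other zero $s_i$, consider the interval between $s_i$ and its neighbor on the side of $y_j$. This interval has $\lambda$-mass one, so $\gamma(s_i-y_j)$ is at most the integral of $\gamma(t-y_j)\lambda(t)$ over it. These intervals have disjoint interiors, and $\lambda$ is Lipschitz. Therefore
$$
\sum_i\gamma(s_i-y_j)\le\int\gamma(t-y_j)\lambda(t)\,dt+2\log b+C\le\frac{b-|y_j|}2+2\log b+C'.
$$
Thus $|G(y_j)|\gtrsim b^{-2}e^{(|y_j|-b)/2}$.

A subinterval of $[-b,b]$ with length $x$ has $\lambda$-mass at least $x^2/(8\pi^2)$. Hence $y_j-y_{j-1}<9$. The mean value theorem gives points $t_1<\dots<t_M$ at which $G'$ alternates in sign and $|G'(t_j)|\gtrsim b^{-2}e^{(|t_j|-b)/2}$.

By Lemma 5 with $\varepsilon=0$, there is a law supported on $M+1\le m$ of the prespecified strata for which $\theta(t_j)$ alternates in sign and
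$$
|\theta(t_j)|\gtrsim b^{-3}e^{(|t_j|-b)/2}\ge\frac{e^{|t_j|/2}\log^2n}{\sqrt n}.
$$
For large $n$, this exceeds twice the half-width in (2), and $\widehat f_0=0$ almost surely. With probability at least $\beta$, Algorithm 1 therefore returns at least
$$
M-1=\frac{\log^2n}{2\pi^2}-O(\log n\log\log n).
$$
Together with the upper bound, this proves Theorem 3. ∎
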